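# Accelerating the Forward–Backward Operator at Every Step Size: An Inertial Viscosity Algorithm for Convex Bilevel Optimization and the Cost of Long Steps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $T=\operatorname{prox}_{cg}(I-c\nabla f)$ be the forward–backward operator of a solvable convex problem in a real Hilbert space, where $\nabla f$ is $L$-Lipschitz. Fixed point algorithms for bilevel optimization use $T$ as a black box and assume $c<2/L$. We show that neither acceleration nor strong convergence needs a restriction on $c$. For every fixed $c>0$, given an upper bound for $cL$, we construct an inertial viscosity algorithm with one evaluation of $T$ per iteration. It converges strongly to the minimizer of a smooth, strongly convex outer function over the inner solution set, with inner objective error $o(n^{-2})$.

We also determine the cost of a long step. If $f$ is $\mu$-strongly convex and $c\mu\le 1/8$, the best worst-case linear rate of constant-coefficient schemes with one evaluation per iteration and any number of inertial terms is $1-\Theta(\sqrt{c\mu}/(1+cL))$. For $c\mu=1$, schemes with time-varying or continuously adaptive coefficients need at least $(cL-1)/8$ evaluations to guarantee any decrease of the distance to the solution. As an application, simultaneous best responses alone minimize a convex potential with quadratic interactions at the rate $O(n^{-2})$.

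*2020 Mathematics Subject Classification.* 47J25, 65K05, 90C25, 90C60.

*Key words and phrases.* Convex bilevel optimization; forward–backward operator; inertial viscosity algorithm; long step sizes; lower bounds.

## 1. INTRODUCTION

Many algorithms for convex bilevel optimization are obtained by applying a fixed point scheme to one operator that encodes the inner problem. We consider the following setting in a real Hilbert space $\mathcal H$.

Inner-level problem:
$$\min_{x\in\mathcal H}\ \varphi(x):=f(x)+g(x),\tag{1.1}$$
where $f$ is convex with $L$-Lipschitz gradient, and $g:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The solution set $\Omega$ is assumed to be nonempty, and $\varphi^*$ denotes the minimum value.

Outer-level problem:
$$\min_{x\in\Omega}\ \omega(x),\tag{1.2}$$
where $\omega$ is $\sigma_\omega$-strongly convex with $L_\omega$-Lipschitz gradient.

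For every step size $c>0$, the set $\Omega$ is the fixed point set of
$$T:=\operatorname{prox}_{cg}(I-c\nabla f).$$
For $c<2/L$ this operator is nonexpansive, so the viscosity method of Moudafi [1] applies. Sabach and Shtern [2] used this fact to solve (1.2), and Shehu, Vuong and Zemkoho [3] added an inertial term. Rozyyev and Suantai [4] recently combined two inertial steps with an average of values of $T$, and placed the viscosity term inside the argument of $T$. They proved strong convergence, without a rate, for step sizes below $2/L$. Their aim was acceleration, which raises the question of how fast an algorithm that sees only $T$ can be.

The known answers depend on $c$.

- The $O(n^{-2})$ rate of Nesterov [5] was extended to (1.1) by Beck and Teboulle [6] for $c\le1/L$. Recent variants such as [7] keep this range.
- For $c<2/L$, the same order follows from the inexact proximal framework of Monteiro and Svaiter [8].
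- Beyond $2/L$, the operator $T$ need not be nonexpansive. Relaxed iterations still converge for $c<4/L$; see Giselsson [9].
- Beyond $4/L$, even the monotonicity of $I-T$ can fail. Sufficiently relaxed iterations remain descent methods, as in Fukushima and Mine [10] and Salzo [11], but their guarantees are not accelerated.

To our knowledge, no accelerated rate has been established for a method that uses only values of $T$ with an arbitrary step size. This matters when the step cannot be chosen. For example, the simultaneous best response map of a game with $m$ players and convex quadratic interactions is a forward–backward operator for which $cL$ can equal $m$.

We prove the following results.

1. For every $c>0$, an explicit scheme has inner error $O(n^{-2})$ (Theorem 3.1). With a viscosity term, it converges strongly to the solution of (1.2) and has inner error $o(n^{-2})$ (Theorem 3.2 and Corollary 3.1). The scheme needs an upper bound for $cL$. It uses no function values and no separate evaluations of $\nabla f$ or of the proximal mapping.

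2. Let $f$ be $\mu$-strongly convex, with $c\mu\le1/8$. The best worst-case linear rate $\rho_*$ of constant-coefficient schemes with one evaluation per iteration and arbitrary finite memory satisfies
$$1-\rho_*\asymp\frac{\sqrt{c\mu}}{1+cL}=\sqrt{\frac\mu L}\cdot\frac{\sqrt{cL}}{1+cL}$$
(Theorems 3.3 and 3.4). Thus, up to absolute constants, exceeding the step $1/L$ by a given factor costs as much as falling short of it by the same factor.

3. For $c\mu=1$, the linear dependence of the cost on $cL$ persists for multi-stage schemes with time-varying or continuously adaptive coefficients (Theorem 3.5).

The upper bounds rest on an energy in which $g$ is evaluated at the current iterate, while $f$ is evaluated at two auxiliary points placed symmetrically about it. This choice cancels every term containing $\nabla f$, which the algorithm cannot observe. The resulting scheme is related to inertial methods with Hessian-driven damping [12, 13]. For earlier combinations of acceleration with vanishing regularization, see [14, 15].

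The lower bounds use interpolation and duality as in performance estimation [16], multipliers of Zames–Falb type [17, 18], and periodic orbits as in [19]. A function-theoretic bound for stationary methods on quadratics appears in [20]. Our additional ingredient is a maximum principle for the quotient of the multipliers of $f$ and $g$. It limits the weight that a scheme can give to any single value of $T$.

Section 2 collects auxiliary results. Section 3 contains the algorithms, their analysis and the lower bounds. Section 4 gives applications, and Section 5 concludes.

## 2. PRELIMINARIES

Throughout, $h:=cL$. Replacing $(f,g)$ by $(cf,cg)$ reduces each statement to the case $c=1$, $L=h$. **All proofs in Sections 2 and 3 use this normalization.** Standard facts of convex analysis can be found in [21].

If $F$ is a contraction, there is a unique $x^*\in\Omega$ with $x^*=P_\Omega F(x^*)$. It is characterized by
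$$\langle F(x^*)-x^*,x-x^*\rangle\le0\qquad\forall x\in\Omega.\tag{2.1}$$

**Proposition 2.1** ([2]). *If $0<s\le2/(L_\omega+\sigma_\omega)$, then $I-s\nabla\omega$ is a contraction.*

**Lemma 2.1** (cf. [22]). *Let $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$. If real sequences satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$ for all large $n$, then $\limsup a_n\le\limsup b_n$.*

Indeed, for $C>\limsup b_n$ we eventually have $(a_{n+1}-C)_+\le(1-\gamma_n)(a_n-C)_+$.

**Definition 2.1.** For $0<\mu\le L$, let $\mathcal P(\mu,L)$ be the class of problems (1.1), on Euclidean spaces of any dimension, in which $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $g$ is convex and finite.

A finite family of pairs $(\xi_j,\xi_j^*)$ is *cyclically monotone* if $\sum_j\langle\xi_j^*,\xi_j-\xi_{\pi(j)}\rangle\ge0$ for every permutation $\pi$. By Rockafellar's theorem, such a family lies in the graph of the subdifferential of a finite convex function.

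**Lemma 2.2.** *Let $\ell:=h-1>0$, and let $(y_j,p_j,v_j)$ be finitely many triples in a Euclidean space. Suppose that both families*
$$(y_j-v_j/\ell,\ v_j)\qquad\text{and}\qquad(p_j,\ -v_j-p_j)\tag{2.2}$$
*are cyclically monotone. Then some problem in $\mathcal P(1/c,L)$ satisfies $Ty_j=p_j$ and $c\nabla f(y_j)=y_j+v_j$ for all $j$.*

*Proof.* Choose finite convex functions $f_0$ and $g$ with $v_j\in\partial f_0(y_j-v_j/\ell)$ and $-v_j-p_j\in\partial g(p_j)$. The Moreau envelope $f_1(y)=\min_\xi\{f_0(\xi)+\frac\ell2\|y-\xi\|^2\}$ is convex, has $\ell$-Lipschitz gradient, and satisfies $\nabla f_1(y_j)=v_j$. For $f=f_1+\frac12\|\cdot\|^2$ we obtain $Ty_j=\operatorname{prox}_g(-v_j)=p_j$. □

For a real square matrix $M$, put $M_s=(M+M^\top)/2$. If $M_s\succ0$, put $\|p\|_M^2=p^\top Mp$. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_F$ for the Frobenius norm. The next inequality is akin to results of Wojtkowski [23] and of Lin and Sun [24].

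**Lemma 2.3.** *Let $A,M,S,P$ be real square matrices with $A_s\succeq P\succeq0$, $M_s\succ0$ and $AM=S^2$. If all eigenvalues of $S$ have positive real part, then $\operatorname{tr}S\ge\|M_s^{1/2}P^{1/2}\|_1$.*

*Proof.* Put $Z=MS^{-1}$, so that $ZS=M$ and $AZ=S$. Then $2Z_sS=M+Z^\top AZ$, and hence
$$Z_sS+S^\top Z_s=M_s+Z^\top A_sZ\succ0.$$
By Lyapunov's theorem, $Z_s\succ0$. With $Z_a=Z-Z_s$ we have $ZZ_s^{-1}Z^\top=Z_s+Z_aZ_s^{-1}Z_a^\top\succeq Z_s$. Multiplying the displayed identity by $Z_s^{-1}$ and taking traces gives
$$2\operatorname{tr}S\ge\|M_s^{1/2}Z_s^{-1/2}\|_F^2+\|Z_s^{1/2}P^{1/2}\|_F^2\ge2\|M_s^{1/2}P^{1/2}\|_1.\qquad\square$$

## 3. MAIN RESULTS

Our algorithms are analyzed under the following hypotheses.

- The functions $f$ and $g$ are as in (1.1), and $\Omega\ne\emptyset$.
- The step size $c>0$ is fixed and arbitrary.
- The relaxation parameter satisfies $0<\beta\le\dfrac1{2(1+cL)}$.

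For $t\ge3$, define
$$\theta(t)=\frac1{\beta+(1-\beta)t},\qquad\eta(t)=\beta(1+t),\qquad A(t)=\frac{1+t}{\theta(t)}.$$
Since $\beta\le1/2$, we have $(1+t)/2\le1/\theta\le t$. Consequently,
$$\theta\le\tfrac12,\quad\theta\eta\le2\beta,\quad\beta\theta A=\eta,\quad1-\beta\theta=(1-\beta)t\theta,\quad\tfrac12(1+t)^2\le A\le t(1+t).\tag{3.1}$$

**Algorithm 1. Inertial viscosity algorithm for an arbitrary step size**

**Initialization:** Take $x_1=u_1\in\operatorname{dom}g$; any value of $T$ will do. Let $F:\mathcal H\to\mathcal H$ be a $k$-contraction, $0\le k<1$, and let $\{\gamma_n\}\subset[0,1]$. For $n\ge0$, put
$$t_n=3+\beta n/4,\qquad\theta_n=\theta(t_n),\qquad\eta_n=\eta(t_n).$$

**Iterative steps:** For $n\ge1$, proceed as follows.

**Step 1.** Compute $z_n=(1-\gamma_n)u_n+\gamma_nF(u_n)$.

**Step 2.** Compute
$$\begin{cases}w_n=x_n+\theta_n(z_n-x_n),\\ x_{n+1}=(1-\beta)x_n+\beta Tw_n,\\ u_{n+1}=z_n+\eta_n(Tw_n-w_n).\end{cases}$$

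The difference $z_n-x_n$ carries the inertia. For the analysis, define
$$\Delta(x,d):=g(x)+\tfrac12f(x+d)+\tfrac12f(x-d)-\varphi^*.$$
The function $s\mapsto\Delta(x,sd)$ is even and convex. Therefore
$$0\le\varphi(x)-\varphi^*\le\Delta(x,sd)\le\Delta(x,d)\qquad(0\le s\le1).\tag{3.2}$$

**Lemma 3.1.** *Let $c=1$, $x\in\operatorname{dom}g$, $u,z\in\mathcal H$, $x^*\in\Omega$ and $3\le t'\le t\le t'+1/8$. With $\theta,\eta,A$ evaluated at $t$, put*
$$w=x+\theta(z-x),\quad G=w-Tw,\quad x^+=(1-\beta)x+\beta Tw,\quad u^+=z-\eta G,$$
*and let $d=(u-x)/t'$ and $d^+=(u^+-x^+)/t$. Then*
$$A\Delta(x^+,d^+)+\tfrac12\|u^+-x^*\|^2+\tfrac{\beta A}2\|G\|^2\le(1-\beta\theta)A\Delta(x,d)+\tfrac12\|z-x^*\|^2+\tfrac h\beta\|z-u\|^2.$$

*Proof.* Write $\varphi-\varphi^*=\psi+B$, where
$$\psi(y)=f(w)+\langle\nabla f(w),y-w\rangle+g(y)-\varphi^*,\qquad B(y)=f(y)-f(w)-\langle\nabla f(w),y-w\rangle.$$
Both functions are convex, $0\le B(y)\le\frac h2\|y-w\|^2$, and $\psi(x^*)\le0$. Moreover, for all $y,e\in\mathcal H$,
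$$\Delta(y,e)=\psi(y)+\tfrac12B(y+e)+\tfrac12B(y-e).\tag{3.3}$$
We estimate these three terms at $(x^+,d^+)$.

Put $p=Tw$, so that $G\in\partial\psi(p)$. Since $p-(1-\theta)x-\theta x^*=\theta(z-x^*)-G$, the subgradient inequalities at $x$ and $x^*$ give
$$\psi(p)\le(1-\theta)\psi(x)+\theta\langle G,z-x^*\rangle-\|G\|^2.$$
By convexity,
$$\psi(x^+)\le(1-\beta\theta)\psi(x)+\beta\theta\langle G,z-x^*\rangle-\beta\|G\|^2.\tag{3.4}$$

Let $D=z-x$. Then $x^+=x+\beta\theta D-\beta G$, and (3.1) gives $d^+=(1-\beta)\theta D-\beta G$. Hence
$$x^++d^+=w-2\beta G,\qquad x^+-d^+=w-2(1-\beta)\theta D.$$
The first identity yields
$$B(x^++d^+)\le2h\beta^2\|G\|^2.\tag{3.5}$$

To use the second identity, put
$$e=\frac{z-u}{t'},\qquad\kappa=\frac{2(1-\beta)\theta}{\theta+1/t'}.$$
Since $1/(\theta t')\ge1-\beta$, we have
$$0<\kappa\le\frac{2(1-\beta)}{2-\beta}\le1-\frac\beta2\le1-\beta\theta.$$
From $x-d-w=-(\theta+1/t')D+e$ we obtain
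$$x^+-d^+=\kappa(x-d)+(1-\kappa)\Big(w-\frac\kappa{1-\kappa}e\Big).$$
Thus
$$B(x^+-d^+)\le\kappa B(x-d)+\frac{h\|e\|^2}{2(1-\kappa)}\le(1-\beta\theta)B(x-d)+\frac h\beta\|e\|^2.\tag{3.6}$$

Combining (3.3)–(3.6) with $B(x+d)\ge0$, we get
$$\Delta(x^+,d^+)\le(1-\beta\theta)\Delta(x,d)+\beta\theta\langle G,z-x^*\rangle-\beta(1-h\beta)\|G\|^2+\frac h{2\beta}\|e\|^2.$$
Multiply by $A$, and use $\beta\theta A=\eta$ together with
$$\eta\langle G,z-x^*\rangle=\tfrac12\|z-x^*\|^2-\tfrac12\|u^+-x^*\|^2+\tfrac{\eta^2}2\|G\|^2.$$
The assertion follows because $\eta^2/2\le\beta^2A$, $1-h\beta-\beta\ge1/2$ and $A\le t(1+t)\le2t'^2$. □

For Algorithm 1, put $A_n=A(t_n)$, $G_n=w_n-Tw_n$ and
$$\Delta_n=\Delta\Big(x_n,\frac{u_n-x_n}{t_{n-1}}\Big),\qquad V_n=A_{n-1}\Delta_n+\tfrac12\|u_n-x^*\|^2.$$
The definitions give
$$(1-\beta\theta_n)A_n=(1-\beta)t_n(1+t_n),\qquad A_{n-1}=(1-\beta)t_{n-1}(1+t_{n-1})+\beta(1+t_{n-1}).$$
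Also $t_n(1+t_n)-t_{n-1}(1+t_{n-1})\le\frac\beta2(1+t_{n-1})$. Since $\theta_n\le\theta_{n-1}$, it follows that
$$(1-\beta\theta_n)A_n\le A_{n-1}-\tfrac\beta2(1+t_{n-1})\le(1-\beta\theta_n/2)A_{n-1}.$$
Lemma 3.1 therefore yields
$$V_{n+1}+\tfrac{\beta A_n}2\|G_n\|^2\le\big(1-\tfrac{\beta\theta_n}2\big)A_{n-1}\Delta_n+\tfrac12\|z_n-x^*\|^2+\tfrac h\beta\|z_n-u_n\|^2.\tag{3.7}$$

**Theorem 3.1.** *Let $\gamma_n\equiv0$ in Algorithm 1. Then, for every $c>0$, $x^*\in\Omega$ and $n\ge1$,*
$$\varphi(x_{n+1})-\varphi^*\le\frac{384(\varphi(x_1)-\varphi^*)+16\|x_1-x^*\|^2/c}{(16+\beta n)^2}.$$

*Proof.* Here $z_n=u_n$, so (3.7) gives $V_{n+1}\le V_1$. Now use (3.2), the equality $\Delta_1=\varphi(x_1)-\varphi^*$, and the bounds $A_0\le12$ and $A_n\ge(16+\beta n)^2/32$. □

The exponent $2$ is optimal for each fixed $c$. Indeed, for $g=0$ an evaluation of $T$ is a gradient evaluation, so the lower bound for smooth convex minimization applies; see [25].

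We next include the viscosity term.

**Theorem 3.2.** *Let $\gamma_n=\beta\theta_n$ in Algorithm 1. Then, for every $c>0$, the sequence $\{x_n\}$ converges strongly to the point $x^*=P_\Omega F(x^*)$, and*
$$\varphi(x_n)-\varphi^*=o(n^{-2}).$$

*Proof.* Put $q=F(x^*)-x^*$ and $\delta=(1-k)/4$. The letter $C$ denotes constants independent of $n$. Note that $\gamma_n\asymp1/n$ and $A_n\asymp n^2$.

We have
$$z_n-x^*=\big[(1-\gamma_n)(u_n-x^*)+\gamma_n(F(u_n)-F(x^*))\big]+\gamma_nq,$$
and the bracket has norm at most $(1-4\delta\gamma_n)\|u_n-x^*\|$. Hence $\|z_n-x^*\|\le\sqrt{2V_n}+\gamma_n\|q\|$ and
$$\|z_n-x^*\|^2\le(1-4\delta\gamma_n)\|u_n-x^*\|^2+2\gamma_n\langle q,z_n-x^*\rangle.$$
Also $\|z_n-u_n\|^2\le C\gamma_n^2(1+V_n)$. Substitute these estimates into (3.7). Since $2\delta\le1/2$ and $\gamma_n\to0$, we obtain for all large $n$
$$V_{n+1}+\tfrac{\beta A_n}2\|G_n\|^2\le(1-\delta\gamma_n)V_n+\gamma_n\langle q,z_n-x^*\rangle+C\gamma_n^2.\tag{3.8}$$

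We first prove boundedness. Since $\langle q,z_n-x^*\rangle\le\frac\delta2V_n+C$, inequality (3.8) and Lemma 2.1 show that $\{V_n\}$ is bounded. Consequently $\{z_n\}$ is bounded, $\|G_n\|=O(\gamma_n)$, and $\varphi(x_n)\to\varphi^*$. Step 2 gives
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nz_n-\beta G_n,\tag{3.9}$$
so that
$$\|x_{n+1}-x^*\|\le(1-\gamma_n)\|x_n-x^*\|+\gamma_n\big(\|z_n-x^*\|+\beta\|G_n\|/\gamma_n\big).\tag{3.10}$$
Thus $\{x_n\}$ is bounded. Its weak cluster points lie in $\Omega$, because $\varphi$ is weakly lower semicontinuous. By (2.1), the numbers $b_n=\langle q,x_n-x^*\rangle$ satisfy $\limsup b_n\le0$.

Next, (3.9) and Young's inequality give
$$\begin{aligned}\gamma_n\langle q,z_n-x^*\rangle&=b_{n+1}-(1-\gamma_n)b_n+\beta\langle q,G_n\rangle\\&\le b_{n+1}-(1-\gamma_n)b_n+\tfrac{\beta A_n}2\|G_n\|^2+C\gamma_n^2.\end{aligned}$$
Together with (3.8), this yields
$$V_{n+1}-b_{n+1}\le(1-\delta\gamma_n)(V_n-b_n)+(1-\delta)\gamma_nb_n+C\gamma_n^2.$$
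By Lemma 2.1, $\limsup(V_n-b_n)\le0$, and hence $V_n\to0$. This proves the rate and shows that $z_n\to x^*$.

Finally, (3.8) now gives $\|G_n\|=o(\gamma_n)$. Applying Lemma 2.1 to (3.10), we conclude that $x_n\to x^*$. □

**Corollary 3.1.** *In Theorem 3.2, let $F=I-s\nabla\omega$ with $0<s\le2/(L_\omega+\sigma_\omega)$. Then $\{x_n\}$ converges strongly to the solution of (1.1)–(1.2), with inner error $o(n^{-2})$.*

*Proof.* By Proposition 2.1, $F$ is a contraction. For this $F$, inequality (2.1) is the optimality condition of (1.2). □

For a strongly convex inner problem, constant parameters suffice.

**Algorithm 2. Constant-parameter version**

**Initialization:** Take $x_1=u_1\in\operatorname{dom}g$ and $\mu>0$ with $c\mu\le1$. Put $t=3/\sqrt{c\mu}$, $\theta=\theta(t)$, $\eta=\eta(t)$ and $\epsilon=\beta\theta/2$.

**Iterative steps:** For $n\ge1$, compute $z_n=(1-\epsilon)u_n+\epsilon x_n$. Then perform Step 2 of Algorithm 1 with $\theta_n=\theta$ and $\eta_n=\eta$.

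**Theorem 3.3.** *Let $0<c\mu\le1$ and $x^*\in\Omega$, and suppose that $\varphi(x)-\varphi^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$. Put $r=1-\beta\sqrt{c\mu}/6$. Then Algorithm 2 satisfies*
$$\varphi(x_{n+1})-\varphi^*\le2r^n(\varphi(x_1)-\varphi^*),\qquad\|w_n-x^*\|^2=O(r^n).$$

*Proof.* Define $\Delta_n$ and $V_n$ as before, with $t_n\equiv t$. By (3.1), $A\ge1/\mu$. Since $z_n-x_n=(1-\epsilon)(u_n-x_n)$, inequality (3.2) gives $\Delta(x_n,(z_n-x_n)/t)\le\Delta_n$. Apply Lemma 3.1 with $u=z=z_n$ and $t'=t$. Using $\frac12\|x_n-x^*\|^2\le A\Delta_n$, we get
$$V_{n+1}\le(1-2\epsilon)A\Delta_n+\tfrac{1-\epsilon}2\|u_n-x^*\|^2+\tfrac\epsilon2\|x_n-x^*\|^2\le(1-\epsilon)V_n.$$
Here $\epsilon\ge\beta/(2t)=1-r$ and $V_1\le2A\Delta_1$, which proves the first assertion. The second follows because $w_n$ is a convex combination of $x_n$ and $u_n$. □

We now show that this dependence on the step size is optimal among schemes with constant coefficients.

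**Definition 3.1.** A *stationary scheme* is a recursion
$$y_n=\sum_{i=1}^m\big(a_iy_{n-i}+b_iTy_{n-i}\big),\qquad\sum_{i=1}^m(a_i+b_i)=1,\tag{3.11}$$
where $m$ and the real coefficients may depend on $c,\mu,L$. It *has rate* $\rho\in(0,1)$ if $\limsup\|y_n-x^*\|^{1/n}\le\rho$ for every problem in $\mathcal P(\mu,L)$ and all initial points. Let $\rho_*$ be the infimum of the rates of all stationary schemes.

**Theorem 3.4.** *If $0<\mu\le L$, $c>0$ and $c\mu\le1/8$, then*
$$\frac1{24}\cdot\frac{\sqrt{c\mu}}{1+cL}\le1-\rho_*\le136\,\frac{\sqrt{c\mu}}{1+cL}.$$

*Proof.* For the left inequality, consider Algorithm 2 with $\beta=1/(2+2h)$. Put $D_n=z_n-x_n$ and $\alpha=(1-\epsilon)(1-2\epsilon)$. Then
$$\begin{aligned}D_{n+1}&=\alpha D_n-(1-\epsilon)\beta tG_n,\\ w_{n+1}-w_n&=\theta(\alpha+\beta-1)D_n-\beta\big(1+(1-\epsilon)\theta t\big)G_n.\end{aligned}$$
Since $1-\alpha\le3\epsilon<\beta$, we can eliminate $D_n$. This gives a recursion (3.11) for $w_n$ with $m=2$, and each of its solutions comes from some pair $(x_1,u_1)$. As $g$ is finite, the estimate $V_{n+1}\le rV_n$ holds for every such pair. Hence $\rho_*\le\sqrt r\le1-\sqrt\mu/(24(1+h))$.

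For the right inequality, let (3.11) have rate $\rho$. Put $\ell=\max\{h-1,0\}$, $a(\zeta)=\sum a_i\zeta^i$ and $b(\zeta)=\sum b_i\zeta^i$.

*Step 1: quadratic problems.* Take $f$ and $g$ to be multiples of $|\cdot|^2$ on $\mathbb C=\mathbb R^2$. In this way we realize $T=\tau I$ for every $\tau\in[-\ell,0)\cup(0,1-\mu]$. A zero $\zeta$ of $1-a-\tau b$ produces the solution $y_n=\zeta^{-n}$. So this polynomial has no zeros in the disk $\mathbb D=\{|\zeta|<1/\rho\}$. Letting $\tau\downarrow0$, Hurwitz's theorem gives the same conclusion for $1-a$. Therefore
$$K(\zeta):=\frac{b(\zeta)}{1-a(\zeta)}=\sum_{i\ge1}K_i\zeta^i$$
is holomorphic in $\mathbb D$, has real coefficients, and satisfies $K(1)=1$. Moreover, neither $1-(1-\mu)K$ nor $1+\ell K$ takes a value in $(-\infty,0]$.

In Steps 2 and 3 we assume $\ell>0$ and prove that
$$K_i\le12/\ell\qquad\text{for all }i\ge1.\tag{3.12}$$

*Step 2: periodic orbits.* Let $n$ be a prime, and let $U_n$ be the set of $n$th roots of unity other than $1$. For $\zeta\in U_n$ and $p,v\in\mathbb C$, consider
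$$p_j=p\zeta^{-j},\qquad v_j=v\zeta^{-j},\qquad y_j=K(\zeta)p\zeta^{-j}\qquad(j\in\mathbb Z_n).$$
These sequences satisfy (3.11) with $p_j$ in place of $Ty_j$. For $1\le s<n$, the quantities
$$\begin{aligned}I_s&:=\langle v_j,(y_j-v_j/\ell)-(y_{j-s}-v_{j-s}/\ell)\rangle=\operatorname{Re}\big[\bar v(K(\zeta)p-v/\ell)(1-\zeta^s)\big],\\ J_s&:=\langle-v_j-p_j,p_j-p_{j-s}\rangle=-\operatorname{Re}\big[(\bar v+\bar p)p(1-\zeta^s)\big]\end{aligned}$$
do not depend on $j$.

No finite sum of such vectors $(I_s,J_s)_s$ has all its entries positive. Otherwise, the orthogonal sum of the corresponding sequences would satisfy the hypotheses of Lemma 2.2. We would obtain a periodic orbit of (3.11) for a problem in $\mathcal P(1,h)\subset\mathcal P(\mu,h)$. This orbit is nonconstant because $J_s>0$, which contradicts convergence.

These finite sums form a convex cone, which we separate from the open positive orthant. We get numbers $\lambda_s,\nu_s\ge0$, not all zero, with $\sum_s(\lambda_sI_s+\nu_sJ_s)\le0$ for all $\zeta,p,v$. Put
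$$\Lambda(\zeta)=\sum_s\lambda_s(1-\zeta^s),\qquad M(\zeta)=\sum_s\nu_s(1-\zeta^s).$$
The inequality reads $\operatorname{Re}[\bar v(\Lambda K-M)p]\le|v|^2\operatorname{Re}\Lambda/\ell+|p|^2\operatorname{Re}M$. Hence
$$|\Lambda K-M|^2\le\frac4\ell\operatorname{Re}\Lambda\operatorname{Re}M\qquad\text{on }U_n.\tag{3.13}$$
Since $n$ is prime, $\operatorname{Re}(1-\zeta^s)>0$ on $U_n$. If all $\lambda_s$ vanished, (3.13) would force all $\nu_s$ to vanish. Thus $\operatorname{Re}\Lambda>0$, and $Q=M/\Lambda$ is defined on $U_n$.

Let $\chi(w)=\sqrt{(|w|+\operatorname{Re}w)/2}=\operatorname{Re}\sqrt w$, and put $X=\chi(1+\ell K)$. We have
$$2\operatorname{Re}\Lambda\operatorname{Re}M\le|\Lambda||M|+\operatorname{Re}(M\bar\Lambda)=2|\Lambda|^2\chi(Q)^2.$$
So (3.13) gives $\ell|K-Q|\le2\chi(\ell Q)$. The function $\chi^2$ is $1$-Lipschitz, and $\chi(w)\le\chi(w+1)$. Hence $\chi(\ell Q)^2\le X^2+2\chi(\ell Q)$, which implies $\chi(\ell Q)\le2+X$. We conclude that
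$$|K-Q|\le(4+2X)/\ell\qquad\text{on }U_n.\tag{3.14}$$

*Step 3: a maximum principle.* Fix $1\le i<n$ and define the real numbers
$$e_j=\frac1n\sum_{\zeta\in U_n}\frac{\zeta^j(1-\zeta^{-i})}{\Lambda(\zeta)}\qquad(j\in\mathbb Z_n).$$
They satisfy $\sum_s\lambda_s(e_j-e_{j+s})=\mathbf 1_{j=0}-\mathbf 1_{j=i}$. If their maximum is attained at some $j\ne0$, it is therefore also attained at $j+s$ whenever $\lambda_s>0$. Every such $s$ generates $\mathbb Z_n$, so $e_0$ is the maximum. Consequently,
$$\frac1n\sum_{\zeta\in U_n}Q(\zeta)(1-\zeta^{-i})=\sum_s\nu_s(e_0-e_s)\ge0.$$
By (3.14),
$$\frac1n\sum_{\zeta\in U_n}K(\zeta)(1-\zeta^{-i})\ge-\frac2{n\ell}\sum_{\zeta\in U_n}(4+2X(\zeta)).$$
Let $n\to\infty$ through the primes. The left side tends to $-K_i$. By Step 1, $X$ is harmonic in $\mathbb D$ with $X(0)=1$, so the right side tends to $-12/\ell$. This proves (3.12).

*Step 4: Harnack's inequality.* Put $\xi=\ell/(\ell+24)$. Then $K(\xi)\le1/2$. This follows from (3.12) if $\ell>0$, and from $K(0)=0$ if $\ell=0$.

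The function $W=\operatorname{Re}\sqrt{1-(1-\mu)K}$ is positive and harmonic in $\mathbb D$, with $W(1)=\sqrt\mu$ and $W(\xi)\ge1/\sqrt2$. Harnack's inequality gives
$$\frac1{\sqrt{2\mu}}\le\frac{W(\xi)}{W(1)}\le\frac{(1+\rho)(1-\rho\xi)}{(1-\rho)(1+\rho\xi)}\le1+\frac{2(1-\xi)}{1-\rho}.$$
Since $\mu\le1/8$, we obtain
$$1-\rho\le4\sqrt{2\mu}\,(1-\xi)=\frac{96\sqrt{2\mu}}{\ell+24}\le\frac{136\sqrt\mu}{1+h}.\qquad\square$$

Our last theorem treats a much wider class of methods, for the single value $c\mu=1$.

**Definition 3.2.** A *continuous $N$-call method* starts at a point $x$, computes
$$y_j=x+\sum_{i<j}H_{ji}(Ty_i-x)\qquad(j=1,\dots,N+1),\tag{3.15}$$
and returns $y_{N+1}$. Each coefficient $H_{ji}$ is a continuous real function of the inner products $\langle Ty_r-x,Ty_s-x\rangle$ with $r,s<j$.

This definition allows arbitrary prescribed coefficients, any memory, and several stages per iteration. It also allows safeguarded inertial parameters such as those in [4].

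**Theorem 3.5.** *Let $1\le N<(cL-1)/8$. For every continuous $N$-call method there are a problem in $\mathcal P(1/c,L)$, with solution $x^*$, and a starting point $x\ne x^*$ such that*
$$\|y_{N+1}-x^*\|\ge\|x-x^*\|.$$

*Proof.* Put $\ell=h-1$. Let $\mathcal G$ be the compact convex set of positive semidefinite matrices of order $2N+1$ and trace one. We regard them as Gram matrices of vectors $x,p_1,\dots,p_N,v_1,\dots,v_N$.

Given constant coefficients $H_{ji}$, define $y_j$ by (3.15) with $p_i$ in place of $Ty_i$, and put $y_0=p_0=v_0=0$. Let $\mathcal B(H)\subset\mathcal G$ consist of the Gram matrices for which $\|y_{N+1}\|\ge\|x\|$ and both families (2.2), indexed by $0\le j\le N$, are cyclically monotone. These conditions are finitely many linear inequalities on $\mathcal G$. We claim that $\mathcal B(H)\ne\emptyset$.

*Step 1: multipliers.* Suppose that $\mathcal B(H)$ is empty. By strict separation, some nonnegative combination of the defining linear forms is negative on all of $\mathcal G$. By compactness, we may take all its weights positive. Evaluating it at matrices of rank one, we obtain
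$$v^\top\Lambda(y-v/\ell)-(v+p)^\top Mp+\nu(y_{N+1}^2-x^2)\le0\tag{3.16}$$
for all $x\in\mathbb R$ and $p,v\in\mathbb R^N$, where $y=(y_1,\dots,y_N)$ and $\nu>0$.

Here $\Lambda$ and $M$ arise by deleting row and column $0$ from matrices $\bar\Lambda$ and $\bar M$. Each of the latter is a positive combination of all the matrices $I-\Pi$, with $\Pi$ a permutation matrix on $\{0,\dots,N\}$. Thus $\bar\Lambda$ and $\bar M$ have negative off-diagonal entries and zero row and column sums. In particular, $\Lambda_s\succ0$, $M_s\succ0$, and $M_s\mathbf 1\ge0$ entrywise.

Put $Q=\Lambda^{-1}$ and $K=QM$, and write $H$ for the strictly lower triangular matrix $(H_{ji})_{1\le i,j\le N}$. Substitute $v=Q^\top\xi$ in (3.16), first with $x=0$, and then with $x=1$, $p=\mathbf 1$. Optimizing over the scale of $\xi$ gives, for all $\xi,p\in\mathbb R^N$,
$$|\xi^\top(H-K)p|\le\frac2{\sqrt\ell}\|\xi\|_Q\|p\|_M,\qquad|\xi^\top(\mathbf 1-K\mathbf 1)|\le\frac2{\sqrt\ell}\|\xi\|_Q\|\mathbf 1\|_M.\tag{3.17}$$

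*Step 2: a trace bound.* Put
$$\varepsilon=\frac2{\sqrt\ell}\|M_s^{1/2}Q_s^{1/2}\|_1,\qquad R=\Big(H+\frac2\ell I\Big)M^{-1}.$$
For $\xi=Mp$, the first inequality in (3.17) yields
$$\xi^\top R\xi\ge\|\xi\|_Q^2+\frac2\ell\|p\|_M^2-\frac2{\sqrt\ell}\|\xi\|_Q\|p\|_M\ge\frac12\|\xi\|_Q^2.$$
Thus $R_s\succeq Q_s/2$. The matrix $RM$ has a real lower triangular square root with all diagonal entries equal to $\sqrt{2/\ell}$. Lemma 2.3, applied with $P=Q_s/2$, gives
$$\varepsilon\le4N/\ell<1/2.\tag{3.18}$$
By (3.17), we can also write $H-K=\frac2{\sqrt\ell}Q_s^{1/2}EM_s^{1/2}$ with $\|E\|\le1$. Since $\operatorname{tr}H=0$, we get $\operatorname{tr}K\le\varepsilon$.

*Step 3: a maximum principle.* Fix $j$, and extend the $j$th column of $K$ to a vector $e$ on $\{0,\dots,N\}$ by setting $e_0=0$. Then $(\bar\Lambda e)_i=\bar M_{ij}$ for $i\ge1$. This also holds for $i=0$, because both sides sum to zero over $i$.

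At a point where $e$ is maximal we have $(\bar\Lambda e)_i\ge0$, whereas $\bar M_{ij}<0$ for $i\ne j$. Hence $K_{ij}\le K_{jj}$ for all $i$. Summing over $j$ gives $K\mathbf 1\le\varepsilon\mathbf 1$ entrywise.

Now take $\xi=M_s\mathbf 1\ge0$ in the second inequality of (3.17). We obtain
$$(1-\varepsilon)\|\mathbf 1\|_M^2\le\xi^\top(\mathbf 1-K\mathbf 1)\le\varepsilon\|\mathbf 1\|_M^2.$$
This contradicts (3.18) and proves the claim.

*Step 4: adaptive coefficients.* A continuous method defines a continuous map $\Gamma\mapsto H(\Gamma)$ on $\mathcal G$. The correspondence $\Gamma\mapsto\mathcal B(H(\Gamma))$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point, which we realize by vectors in $\mathbb R^{2N+1}$.

Lemma 2.2 provides a problem with $Ty_j=p_j$ for $0\le j\le N$. Its solution is $x^*=0$. The method started at $x$ generates exactly the points $y_j$, and $\|y_{N+1}\|\ge\|x\|$.

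If $x$ were zero, induction would give $y_j=0$, $p_j=T0=0$ and $v_j=\nabla f(0)=0$ for all $j$. This is impossible because $\operatorname{tr}\Gamma=1$. □

**Remark 3.1.** Theorem 3.5 is sharp up to a logarithm. Let $c=\mu=1$, $h\ge2$ and $x_1=Tx$. Then $\|x_1-x^*\|\le h\|x-x^*\|$, and
$$\varphi(x_1)-\varphi^*\le\langle x-x_1,x_1-x^*\rangle+\tfrac h2\|x-x_1\|^2=O(h^3)\|x-x^*\|^2.$$
By Theorem 3.3 with $\beta=1/(2+2h)$, it follows that $O(h\log h)$ evaluations halve the distance $\|x-x^*\|$. If the step could be reset to $1/L$, then $O(\sqrt h)$ evaluations would suffice [6].

## 4. APPLICATIONS

Let $\mathcal H=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$ and
$$\varphi(x)=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle+\sum_{i=1}^mg_i(x^i).\tag{4.1}$$
Assume that $Q$ is symmetric positive semidefinite with positive definite diagonal blocks, that each $g_i$ is proper, convex and lower semicontinuous, and that $\Omega\ne\emptyset$.

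The function (4.1) is the potential of a game in which player $i$ controls $x^i$ and has private costs and constraints $g_i$. The simultaneous best response map $\mathcal R$ is given by
$$\mathcal R(y)^i=\operatorname*{argmin}_{x^i}\ \varphi(y^1,\dots,y^{i-1},x^i,y^{i+1},\dots,y^m).$$
It is also the block Jacobi map of (4.1). Let $D$ be the block diagonal part of $Q$.

**Corollary 4.1.** *Run Algorithm 1 with $T=\mathcal R$ and $\beta=1/(2m+2)$.*

*(i) If $\gamma_n\equiv0$, then for every $x^*\in\Omega$,*
$$\varphi(x_{n+1})-\varphi^*\le\frac{64(m+1)^2}{n^2}\Big(24(\varphi(x_1)-\varphi^*)+\|x_1-x^*\|_D^2\Big).$$

*(ii) If $\gamma_n=\beta\theta_n$ and $F\equiv a$, then $\{x_n\}$ converges to the point of $\Omega$ nearest to $a$ in the norm $\|\cdot\|_D$, and $\varphi(x_n)-\varphi^*=o(n^{-2})$.*

*Proof.* The point $\mathcal R(y)$ minimizes
$$\langle Qy-b,x-y\rangle+\tfrac12\|x-y\|_D^2+\sum_ig_i(x^i).$$
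Hence $\mathcal R$ is the forward–backward operator with $c=1$ for the inner product $\langle\cdot,D\,\cdot\rangle$. The triangle inequality for the seminorm defined by $Q$ gives $Q\preceq mD$, so we may take $L=m$. The formulas of Algorithm 1 do not involve the inner product. Theorems 3.1 and 3.2 therefore apply. □

The only parameter needed here is the number of players. The case $L=m$ occurs when all blocks are scalar and all entries of $Q$ equal $1$. Lee and Park [26] accelerated a block Jacobi method by modifying its local problems. Corollary 4.1 uses the unmodified responses.

The learning problem in [4] is the training of an extreme learning machine. It has
$$f(u)=\|\mathbf Hu-\mathbf t\|^2,\qquad g(u)=\lambda\sum_i|u_i|,\qquad\omega(u)=\tfrac12\|u\|^2,$$
where $\mathbf H$ is the hidden-layer matrix and $\mathbf t$ is the target vector. Corollary 3.1 with $F\equiv0$ gives convergence to the minimum-norm LASSO solution, with training objective error $o(n^{-2})$, for any step in the soft-thresholding operator.

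If the columns of $\mathbf H$ have unit norm, then $D=2I$. Corollary 4.1(ii) then gives the same conclusion when each output weight is updated by its own scalar LASSO problem, all in parallel. In that case no spectral information about $\mathbf H$ is needed.

## 5. CONCLUSIONS

Nonexpansiveness of the forward–backward operator is not needed for acceleration or for viscosity selection. For every fixed step size, given a bound on $cL$, one evaluation of $T$ per iteration yields strong convergence to the bilevel solution with inner error $o(n^{-2})$. For strongly convex inner problems with $c\mu\le1/8$, Algorithm 2 is optimal up to an absolute constant among stationary schemes, whatever their number of inertial terms.

Three questions remain open.

- We have not proved that the dependence on $cL$ in Theorem 3.1 is optimal.
- For nonstationary methods, our lower bound covers only $c\mu=1$ and continuous coefficient rules. It would be of interest to extend Theorem 3.4 to all algorithms that query $T$.
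- Our analysis keeps $c$ fixed, so variable long steps remain to be treated.
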